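# The Limits of Program Simplification in Answer Set Programming with Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong equivalence of answer set programs with linear integer constraints is decidable, so a proposed simplification can always be verified. We study whether a best simplification can be found. We consider finite programs with unbounded integer variables in which all theory atoms are external. We show that it is decidable whether such a program can be replaced by a single rule. For every $k\ge2$, however, deciding whether $k+1$ rules can be replaced by $k$ is at least as hard as Hilbert's tenth problem over the rationals. It is therefore undecidable, given the negative solution of that problem in a 2026 preprint of OpenAI. For three integrity constraints over homogeneous linear atoms, the two problems are equivalent. Independently of that preprint, we also show that minimizing the number of atom occurrences is undecidable.

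## 1 Introduction

Hybrid solvers such as `clingcon` combine Answer Set Programming (ASP) with linear arithmetic. A group of rules in such a specification may be replaced by another, whatever surrounds it, when the two are *strongly equivalent* (Lifschitz et al. 2001). Cabalar et al. (2025) characterize this relation in the logic of Here-and-There with constraints ($\mathrm{HT}_c$), with program optimization as their motivation. They show that it is decidable relative to an oracle for the external theory. Their undecidability results come from a theory of nonlinear equations. For linear constraints, then, every proposed simplification can be checked. Can a best one also be computed?

In propositional ASP it can, because there are finitely many candidates, and methods for simplification and minimization are well developed (Eiter et al. 2004; Cabalar et al. 2007; Lin and Chen 2007). With constraints, a smaller program may use atoms that the original never mentions. Consider the rules

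```
:- &sum{x} >= 0, &sum{y} >= 0, &sum{x} != 1.
:- &sum{x} >= 0, &sum{y} >= 0, &sum{y} != 1.
```

They forbid every pair of nonnegative integers except $(1,1)$. Neither is redundant, yet together they are strongly equivalent to

```
:- &sum{x} >= 0, &sum{y} >= 0, &sum{2*x; 3*y} != 5.
```

Our main result, in Section 5, says that this example is at the limit of what can be automated. For finite programs whose theory atoms are linear and external, replaceability by one rule is decidable. Replaceability of three rules by two is as hard as $\mathrm{H10}(\mathbb Q)$, the problem of whether an integer polynomial has a rational zero. The reduction is unconditional. To conclude undecidability we use the theorem of OpenAI (2026) that $\mathrm{H10}(\mathbb Q)$ is undecidable.

The closest earlier work that we know of is geometric. Abrahamsen (2021) proves that covering a polygon by $k$ convex pieces is $\exists\mathbb R$-complete, with $k$ part of the input. We borrow from him the idea that movable parts of the pieces represent numbers, but we must fit a whole system of equations into two pieces. The least number of inequalities describing a set of lattice points is studied by Kaibel and Weltge (2015) and Averkov and Schymura (2022). Monniaux (2026) proves undecidability for another synthesis problem with decidable verification, the existence of polyhedral invariants.

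Section 3 treats a single rule, and Section 4 translates polynomial equations into three-rule programs. Section 6 shows that $\mathrm{H10}(\mathbb Q)$ is exactly the difficulty of these instances. It also gives a lower bound for program length that needs only the classical theorem on integer solutions.

## 2 Logic Programs with Linear Constraints

We use the $\mathcal T$-programs of Cabalar et al. (2025) over their theory $\mathfrak L$. A *theory atom* has the form
$$k_1x_1+\dots+k_nx_n\prec k_0,\qquad \prec\ \in\{\le,<,=,\ne,>,\ge\},$$
with integer constants $k_i$ and variables ranging over $\mathbb Z$. It is *homogeneous* if $k_0=0$. A rule has the form $b_0\leftarrow b_1,\dots,b_l,\neg b_{l+1},\dots,\neg b_m$, where each $b_i$ is a regular or theory atom and $b_0$ may also be $\bot$. Throughout, programs are finite and all theory atoms are external.

The translation into $\mathrm{HT}_c$ then defines every integer variable in both worlds. Interpretations are thus triples $(H,T,v)$, where $H\subseteq T$ are sets of regular atoms and $v$ is an integer assignment. Regular atoms are evaluated as in Here-and-There, and theory atoms are evaluated under $v$.

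**Proposition 1** (Cabalar et al. 2025, Theorem 5). *Two programs are strongly equivalent iff they are satisfied by the same triples.*

A *cell* is the set of integer solutions of a finite conjunction of theory atoms. For a rule $r$, let $\mathit{cell}(r)$ consist of the assignments that satisfy the theory literals in its body and falsify its head, if that is a theory atom. This is a cell, since every theory atom has a complement. Obtain $\mathit{reg}(r)$ by deleting the theory literals from the body and replacing a theory head by $\bot$. Then
$$(H,T,v)\text{ violates }r\iff (H,T)\text{ violates }\mathit{reg}(r)\text{ and }v\in\mathit{cell}(r).\tag{1}$$

**Definition 1.** A program is *$k$-reducible* if it is strongly equivalent to a program with at most $k$ rules. Its *length* is its number of occurrences of regular and theory atoms.

**Lemma 1.** *If $Q$ is strongly equivalent to $P$, then so is a program that uses only the regular atoms and variables of $P$ and has no more rules and no greater length than $Q$.*

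*Proof.* In $Q$, replace the other variables by $0$ and the other regular atoms by $\bot$, and simplify truth constants. A triple satisfies the result iff its corresponding modification satisfies $Q$, and hence iff it satisfies $P$. ∎

If $P$ has $n$ variables and no regular atoms, its *forbidden set* is $F(P)=\bigcup_{r\in P}\mathit{cell}(r)\subseteq\mathbb Z^n$.

**Lemma 2.** *A program $P$ without regular atoms is $k$-reducible iff $F(P)$ is a union of at most $k$ cells. If $F(P)\ne\mathbb Z^n$, this holds iff $P$ together with $m$ distinct regular facts is $(k+m)$-reducible.*

*Proof.* Given the cells, write one integrity constraint for each and keep the facts.

Conversely, let $T$ be the set of the $m\ge0$ facts, and let $Q$ be strongly equivalent to $P\cup T$ with at most $k+m$ rules. If $m>0$, fix $v\notin F(P)$. For each $a\in T$, some rule $r_a\in Q$ is violated by $(T\setminus\{a\},T\setminus\{a\},v)$, whereas $(T,T,v)$ is a model. As a classical clause, $\mathit{reg}(r_a)$ is therefore true in $T$ and contains $a$ positively. In particular, the rules $r_a$ are distinct. So at most $k$ rules have a regular part violated by $(T,T)$. By (1), the union of their cells is $F(P)$. ∎

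A *conic cell* is the set of rational solutions of a finite conjunction of homogeneous atoms. We allow rational coefficients here, since denominators can be cleared.

**Lemma 3.** *Let $S\subseteq\mathbb Q^n$ be closed under multiplication by positive rationals. Then $S\cap\mathbb Z^n$ is a union of $k$ cells iff $S$ is a union of $k$ conic cells.*

*Proof.* From right to left, intersect with $\mathbb Z^n$. Conversely, let $x\in\mathbb Q^n$. For large $m$, the point $m!\,x$ is integral, and the truth of an atom $\ell\prec k_0$ at it depends only on the sign of $\ell(x)$. Every condition on this sign is expressed by a homogeneous atom, possibly one with zero coefficients. Replace each atom accordingly. ∎

Conic cells need not be convex, because of disequalities. We use the following substitute.

**Lemma 4.** *Let $x,y$ belong to a conic cell $B$.*

1. *We have $y+\varepsilon x\in B$ for all sufficiently small rational $\varepsilon>0$.*
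2. *If $x+y\notin B$, some rational linear form $f$ without zeros in $B$ satisfies $f(x)=1$ and $f(y)=-1$.*

*Proof.* For each linear form $\ell$ and small $\varepsilon$, the sign of $\ell(y+\varepsilon x)$ is that of $\ell(y)$ or of $\ell(x)$. This proves the first item. For the second, take an atom of $B$ that fails at $x+y$, with form $\ell$. The sign of $\ell(x+y)$ differs from those of $\ell(x)$ and $\ell(y)$. Hence $\ell(x)=-\ell(y)\ne0$, and the atom is $\ell\ne0$. Rescale $\ell$. ∎

## 3 Strong Equivalence to a Single Rule

We use two classical results. First, every set definable in Presburger arithmetic is effectively *semilinear*: it is a finite union of *linear sets* $b+\mathbb NG$, where $\mathbb NG$ consists of the nonnegative integer combinations of a finite set $G$ of integer vectors (Ginsburg and Spanier 1966). Second, the existential theory of the integers with addition, order and divisibility is decidable (Lipshitz 1978).

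In the introductory example, we needed a line through $(1,1)$ that misses every forbidden point. The next lemma decides questions of this kind.

**Lemma 5.** *Given a finite set $L\subseteq\mathbb Z^m$ and a nonempty semilinear set $S\subseteq\mathbb Z^m$, it is decidable whether some $a\in\mathbb Z^m$ is orthogonal to all of $L$ and to no element of $S$.*

*Proof.* Write $S=\bigcup_i(b_i+\mathbb NG_i)$. We treat separately each assignment of signs $-,0,+$ to the products $a\cdot g$ with $g\in\bigcup_iG_i$. Let $W\subseteq\mathbb R^m$ be the subspace orthogonal to $L$ and to the generators of sign $0$. The vectors of $W$ with the given signs form a cone $O$ that is open in $W$. Discard the assignment if $O$ is empty. Call $i$ *mixed* if both $+$ and $-$ occur on $G_i$. We claim that $O$ contains a suitable $a$ iff

- (i) no element of $S$ is orthogonal to all of $W$, and
- (ii) there are $a_0\in W\cap\mathbb Z^m$ and, for each mixed $i$, an integer $d_i\ge1$ that divides $a_0\cdot g$ for all $g\in G_i$ but does not divide $a_0\cdot b_i$.

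Both conditions are decidable by the results above.

A suitable $a$ clearly gives (i). For mixed $i$, the set $a\cdot\mathbb NG_i$ is a submonoid of $\mathbb Z$ with elements of both signs, and hence a group $d_i\mathbb Z$. It does not contain $-a\cdot b_i$, which gives (ii).

Conversely, assume (i) and (ii). Let $d=\prod d_i$ and $\Lambda=a_0+d(W\cap\mathbb Z^m)$. Reducing modulo $d_i$ shows that no vector of $\Lambda$ is orthogonal to a point of a mixed linear set.

Take a closed ball $\Omega\subseteq O$ with nonempty interior in $W$, and let $i$ be unmixed. As $a$ ranges over $\Omega$, the product $a\cdot b_i$ is bounded. The products with the generators of nonzero sign have a common sign and are bounded away from zero. So a point of $b_i+\mathbb NG_i$ can be orthogonal to some $a\in\Omega$ only if it uses these generators a bounded number of times. The other generators are orthogonal to $W$.

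The unmixed linear sets thus exclude from $\Omega$ only finitely many subspaces of $W$, each proper by (i). An open subset of $\Omega$ remains. Its positive multiples contain arbitrarily large balls of $W$, and hence a point of $\Lambda$. This point is suitable. ∎

**Theorem 1.** *It is decidable whether a program is $0$-reducible, and whether it is $1$-reducible.*

*Proof.* By Lemma 1, we may fix the vocabulary. For each of the finitely many pairs $(H,T)$, the set $F_{H,T}$ of those $v$ for which $(H,T,v)$ violates the program is Presburger definable. The program is $0$-reducible iff all these sets are empty.

Otherwise, by (1), it is strongly equivalent to $\{r\}$ iff every nonempty $F_{H,T}$ equals $\mathit{cell}(r)$ and the pairs with nonempty $F_{H,T}$ are exactly those violating $\mathit{reg}(r)$. There are finitely many candidates for $\mathit{reg}(r)$. It remains to decide whether a nonempty semilinear set $S=\bigcup_i(b_i+\mathbb NG_i)$ is a cell.

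A cell consists of the integer points of a closed rational polyhedron, minus the zeros of finitely many integer affine forms. The least closed polyhedron containing $S$ is
$$\Pi=\operatorname{conv}\{b_i\}_i+\operatorname{cone}\textstyle\bigcup_iG_i.$$
So $S$ is a cell iff $D=(\Pi\cap\mathbb Z^n)\setminus S$ is covered by the zeros of finitely many such forms, none having a zero in $S$.

Decompose $D$ into linear sets. If one of them, $b+\mathbb NG$, is covered in this way, the product of the forms yields a polynomial vanishing on $\mathbb N^G$. One of the forms then vanishes on all of $b+\mathbb NG$. Thus it suffices to decide, for each such set, whether some affine form vanishes on it and nowhere on $S$. This is Lemma 5 for $L=\{(b,1)\}\cup(G\times\{0\})$ and $S\times\{1\}$. ∎

## 4 Polynomial Equations as Programs with Three Rules

We first bring polynomial equations into a bounded normal form (Section 4.1). From it we construct a union $S$ of three conic cells (Section 4.2). We then show that two conic cells suffice exactly when the equations are solvable (Section 4.3).

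### 4.1 Elementary systems

An *elementary system* is a finite set of equations of the shapes $t_1=d$, $t_1+t_2=t_3$ and $t_1t_2=t_3$. Here $d$ is a positive integer, the unknowns within an equation are distinct, and every unknown occurs in some equation. The next lemma is a variant of the Pell equation trick that relates $\mathrm{H10}(\mathbb Q)$ to homogeneous equations (see Matiyasevich 1993, Chapter 7).

**Lemma 6.** *From an integer polynomial $f$ one can compute an integer $C\ge2$ and an elementary system $\Sigma$, all of whose constants are $1$, with the following properties. If $f$ has a rational zero, then $\Sigma$ has a rational solution with values in $[1,C]$. If $\Sigma$ has any rational solution, then $f$ has a rational zero.*

*Proof.* Let $\tilde f(X_0,\dots,X_n)$ be the homogenization of $f$, and consider
$$\tilde f=0,\qquad X_0^2+2Y^2=1.$$
Every rational solution has $X_0\ne0$ and so gives a zero of $f$. Conversely, rational points are dense on the ellipse. Multiplying a zero of $f$ by a sufficiently small $X_0$ therefore gives a solution with values in $[-1,1]$. Shift all unknowns to move these values into $[1,3]$.

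Write each equation as an equality of two nonzero polynomials with nonnegative coefficients. Evaluate both sides from $1$ and the unknowns by additions and multiplications, with a new unknown for each intermediate value. Express copies and the final equalities by $tt'=t''$ with a fresh $t'=1$. For arguments in $[1,3]$, each intermediate value lies between $1$ and its value at $(3,\dots,3)$. This gives $C$. ∎

Fix such $\Sigma$ and $C$. Let $J_1$ index the unknowns and $J_2$ the equations. We call the elements of $J_c$ *gadgets of color $c$* and write $\bar c=3-c$. In the rest of this section, all vectors, forms and scalars are rational.

Let $V_0$ have an orthonormal basis consisting of $h$ and of $y_j,z_j$ for $j\in J_1$. As in von Staudt's arithmetic, numbers are represented by ratios. For each equation $i$ we define a set $W_i\subseteq V_0$ and a *weight* $s_j$ for each of its unknowns:

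| equation | $W_i$ | weights |
|---|---|---|
| $t_1=1$ | $z_1-y_1$ | $1$ |
| $t_1+t_2=t_3$ | $y_1-y_2,\ \ y_1-y_3,\ \ z_1+z_2-z_3$ | $1,1,1$ |
| $t_1t_2=t_3$ | $y_1-y_3,\ \ z_1-y_2,\ \ z_2-z_3$ | $1,t_1,1$ |

Inspection gives two facts, in which $j$ ranges over the unknowns of equation $i$.

- **(W1)** If $t$ solves the equation in $[1,C]$, then $s_j$ and $s_jt_j$ lie in $[1,C]$. A linear form taking these values at $y_j$ and $z_j$, respectively, vanishes on $W_i$.
- **(W2)** If a linear form $f$ vanishes on $W_i$ and every $f(y_j)$ is nonzero, then the ratios $f(z_j)/f(y_j)$ solve the equation.

### 4.2 The construction

The set $S$ will lack one ray for each gadget. In a cover by two cells, the cell of the gadget's color must remove that ray with a disequality, whose coefficients hold the values of the gadget. Hyperplanes removed from different cells cannot meet inside $S$, and this forces the values to agree.

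**Blocks.** There are two kinds of blocks $b$, each with a set $X_b\subseteq V_0$.

- For each unknown $j$ of an equation $i$, an *occurrence block* $(j,i)$ is owned by $j$ and $i$. It has $X_b=\{\pm h,\pm y_j,\pm z_j\}$.
- For each equation $i$ and each $w\in W_i$, a *relation block* is owned by $i$. It has $X_b=\{\pm w\}$.

A block has at most one owner of each color, and two gadgets share at most one block.

**The cone.** Extend $V_0$ to $\mathbb Q^n$ by new basis vectors: $e_b$ for each block, $p_j$ for each gadget, and $o_1,o_2$. The *ordinary generators* are the vectors $e_b+w$ with $w\in X_b$. The *special generators* are the $p_j$ and $o_1,o_2$. Let $K$ be the cone spanned by all generators. Let $\mu$ be the linear form that is $0$ on ordinary generators and $1$ on special ones.

For a gadget $j$, let $Z_j$ consist of $e_b\pm h$ for its occurrence blocks, together with both generators of each of its relation blocks. For each occurrence block $b=(j,i)$, put $e_b+y_j$ into a set $Y_j$ and $e_b-y_j$ into a set $Y_i$.

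**Caps.** Let $M=10C^2$. For each gadget $j$ of color $c$ and each triple
$$(p,u,\delta)\in\big(\{p_j,o_c\}\times Z_j\times\{0\}\big)\cup\big(\{p_j\}\times Y_j\times\{1\}\big),$$
choose a linear form $g$, called a *cap of color $c$*, with
$$g(p)=1,\quad g(u)=\delta,\quad g(o_{\bar c})=0,\quad g\le-M\text{ on all other generators.}\tag{2}$$

To obtain one, write $u=e_b+w$. Let $\varphi$ equal $-\langle w,\cdot\rangle$ on $V_0$, with $\varphi(e_b)=\langle w,w\rangle$ and $\varphi(e_{b'})=4$ for $b'\ne b$. Then $\varphi(u)=0$, and $\varphi\ge1$ on the other ordinary generators. Let $\nu$ be $0$ on $V_0$ and $1$ on every $e_{b'}$. Take $g=\delta\nu-(M+1)\varphi$ on the ordinary generators, and set its values on the special ones as (2) requires.

**The set $S$.** For a gadget $j$ of color $c$, let
$$E_j=\operatorname{cone}(p_j,o_c),\qquad R_j=\operatorname{cone}(p_j+o_c).$$
Let $A_c$ consist of those $x\in K$ such that

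- $\mu(x)>0$,
- $g(x)\le0$ for every cap $g$ of color $\bar c$, and
- $x\notin E_i$ for every $i\in J_{\bar c}$.

Inequalities for $K$ can be computed by Fourier–Motzkin elimination. Within $K$, the condition $x\notin E_i$ is a strict linear inequality: use the form that is $0$ on the two generators of $E_i$ and $1$ on all others. Thus $A_c$ is a convex conic cell. Finally, put
$$S=(A_1\cup A_2)\setminus\bigcup_{j\in J_1\cup J_2}R_j .$$

**Admissible forms.** Let $N=7C^2$. A linear form $a$ is *admissible* for a gadget $j$ of color $c$ if it meets the following conditions.

- We have $a(p_j)=1$, $a(o_c)=-1$, $a(o_{\bar c})=0$, and $a(p_{j'})=-N$ for all other gadgets $j'$.
- We have $a(e_b)=0$ if $j$ owns $b$, and $a(e_b)=-N$ otherwise.
- If $j$ is an unknown, then $a(y_j)=1$ and $a(z_j)=t_j$ for some $t_j\in[1,C]$.
- If $j$ is an equation, then $a(y_l)=-s_l$ and $a(z_l)=-s_lt_l$ for its unknowns $l$, where $t$ is a solution in $[1,C]$ of this one equation.
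- The form vanishes on the remaining basis vectors of $V_0$.

Every gadget has an admissible form, using only values $t_l\in\{1,2\}$. By (W1), an admissible form satisfies $|a(w)|\le3C$ for all $w\in X_b$. It vanishes on $Z_j$ and is at least $1$ on $Y_j$. It is at most $-1$ on the generators of blocks that $j$ does not own. Its absolute value on any generator is at most $N+3C\le M$.

For a family $\mathbf a=(a_j)$ of admissible forms, one for each gadget, define the conic cells
$$B_c(\mathbf a)=\{x\in A_c\mid a_j(x)\ne0\text{ for all }j\in J_c\}.$$

**Lemma 7.** *For every such family, $S=B_1(\mathbf a)\cup B_2(\mathbf a)\cup(A_1\cap A_2)$.*

*Proof.* For $j\in J_c$, the form $a_j$ vanishes on $R_j$, and $A_{\bar c}$ misses $E_j\supseteq R_j$. Hence all three sets lie in $S$.

Conversely, let $x\in S\setminus A_{\bar c}$ and $j\in J_c$. Then $x\in A_c$, and we must show $a_j(x)\ne0$. Since $x\notin A_{\bar c}$, one of two cases holds.

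*Case 1: $x\in E_{j'}$ for some $j'\in J_c$.* If $j'\ne j$, then $a_j$ is negative on both generators of $E_{j'}$, and $x\ne0$. If $j'=j$, the zeros of $a_j$ in $E_j$ form $R_j$, which misses $S$.

*Case 2: $g(x)>0$ for the cap $g$ of some $j'\in J_c$ and triple $(p,u,\delta)$.* Put $\sigma=1$ if $p=p_j$ and $\sigma=-1$ otherwise. We check that $\sigma a_j\ge g$ on every generator.

- At $p$, we have $\sigma a_j(p)\ge1$. At $o_{\bar c}$, both forms vanish.
- At $u$, if $j'=j$ and $\delta=0$, both forms vanish.
- At $u$, if $j'=j$ and $\delta=1$, then $\sigma=1$ and $a_j(u)\ge1$.
- At $u$, if $j'\ne j$, then $\sigma=-1$ and $j$ does not own the block of $u$. So $\sigma a_j(u)\ge1$.
- Elsewhere, $\sigma a_j\ge-M\ge g$.

As $x\in K$, we get $\sigma a_j(x)\ge g(x)>0$. ∎

Compute one admissible family, and let $P_\Sigma$ consist of one integrity constraint for each of the three conic cells in Lemma 7. Then $F(P_\Sigma)=S\cap\mathbb Z^n$, and this set does not contain $0$.

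### 4.3 Solutions and covers by two cells

**Lemma 8.** *If $\Sigma$ has a rational solution in $[1,C]$, then $S$ is a union of two conic cells.*

*Proof.* Take all admissible forms from this solution. Let $j\in J_1$ and $i\in J_2$. Let $s$ be the weight of $j$ in equation $i$ if it occurs there, and let $s=1$ otherwise.

The form $sa_j+a_i$ vanishes on the generators of the block shared by $j$ and $i$, if there is one. On all other ordinary generators it is at most $3C^2+3C-N<0$. Its values at $p_j,p_i,o_1,o_2$ are $s-N$, $1-sN$, $-s$ and $-1$, and it is also negative on the remaining special generators.

Hence $sa_j+a_i$ is negative at every $x\in K$ with $\mu(x)>0$. So no point of $A_1\cap A_2$ is a zero of forms of both colors. Therefore $A_1\cap A_2\subseteq B_1(\mathbf a)\cup B_2(\mathbf a)$, and Lemma 7 applies. ∎

**Lemma 9.** *If $S$ is a union of two conic cells $B_1$ and $B_2$, then $\Sigma$ has a rational solution.*

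*Proof.* We begin with two observations. First, for $j\in J_c$ and $u\in Z_j\cup Y_j$,
$$x\in\operatorname{cone}(p_j,o_c,u)\text{ and }\mu(x)>0\ \Longrightarrow\ x\in A_c.\tag{3}$$
Indeed, no cap of color $\bar c$ is positive at $p_j$, $o_c$ or $u$. Also, $x$ has a positive coordinate at $p_j$ or $o_c$, so it lies in no $E_i$ with $i\in J_{\bar c}$.

Second, for a cap $g$ of color $c$, the convex set
$$D_g=\{x\in A_c\mid g(x)>0\}$$
is contained in $S$. This is because $A_c$ misses the rays of color $\bar c$, while $g(p_j+o_c)\le1-M<0$ for all $j\in J_c$. By (3), each of $o_c$ and the $p_j$ with $j\in J_c$ lies in such a set $D_g$.

*Step 1: the cells have colors.* A cell that contains $o_{\bar c}$ misses $D_g$ for every cap $g$ of color $c$. To see this, suppose that it also contains $x\in D_g$. Take a cap $g'$ of color $\bar c$ with $g'(o_{\bar c})=1$. For small $\varepsilon>0$, the point $o_{\bar c}+\varepsilon x$ lies in the cell by Lemma 4. But $g$ and $g'$ are both positive there, so the point lies outside $A_1\cup A_2$. This is a contradiction.

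In particular, no cell contains both $o_1$ and $o_2$. Number the cells so that $o_c\in B_c$. Then $D_g\subseteq B_c$ for every cap $g$ of color $c$.

*Step 2: each gadget has a disequality.* Let $j\in J_c$. Both $p_j$ and $o_c$ lie in $B_c$, and their sum lies outside $S$. Lemma 4 gives a form $f_j$ without zeros in $B_c$ such that $f_j(p_j)=1$ and $f_j(o_c)=-1$. By convexity, $f_j$ has constant sign on $D_g$ for each cap $g$ of color $c$.

Let $u\in Z_j$. By (2) and (3), the set $D_g$ of the triple $(p_j,u,0)$ contains $p_j+\lambda u$ for all $\lambda\ge0$. Hence $f_j(u)\ge0$. The triple $(o_c,u,0)$ likewise gives $f_j(u)\le0$. So $f_j$ vanishes on $Z_j$.

Let $u\in Y_j$. The set $D_g$ of the triple $(p_j,u,1)$ contains $p_j$ and, for small $\varepsilon>0$, also $u+\varepsilon o_c$. Hence $f_j(u)>\varepsilon>0$.

It follows that $f_j(e_b)=0$ whenever $j$ owns $b$, and that $f_i$ vanishes on $W_i$ for each equation $i$. Moreover, $f_j(y_j)>0>f_i(y_j)$ for each occurrence block $(j,i)$.

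*Step 3: the values agree.* Let $b=(j,i)$ be an occurrence block. Suppose that $f_j$ and $f_i$ are linearly independent on the plane spanned by $y_j$ and $z_j$. Then some $w$ in that plane satisfies $f_j(o_1+w)=f_i(o_1+w)=0$. For small $\varepsilon>0$, consider
$$x=e_b+\varepsilon(o_1+w).$$

The point $e_b+\varepsilon w$ is a convex combination of $e_b\pm y_j$ and $e_b\pm z_j$. So $x\in K$ and $\mu(x)=\varepsilon$. Every cap is negative at both $e_b\pm z_j$, hence at $e_b$, and hence at $x$. The coordinate of $x$ at $e_b$ is nonzero, so $x$ lies in none of the cones $E_l$. Thus $x\in S$. Yet $f_j(x)=f_i(x)=0$, so $x$ belongs to neither cell. This is a contradiction.

The two forms are therefore proportional on the plane, and
$$t_j:=f_j(z_j)/f_j(y_j)=f_i(z_j)/f_i(y_j).$$
By (W2), these numbers solve every equation of $\Sigma$. ∎

Lemmas 2, 3, 6, 8 and 9 now give the following.

**Theorem 2.** *From an integer polynomial $f$ one can compute a program of three integrity constraints, containing only homogeneous theory atoms, that is $2$-reducible iff $f$ has a rational zero.*

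## 5 Simplification of $\mathcal T$-programs

We can now answer the question of the introduction. We use the main theorem of the preprint by OpenAI (2026): no algorithm decides whether a given polynomial in $\mathbb Z[X_1,\dots,X_n]$, with $n$ part of the input, has a zero in $\mathbb Q^n$.

**Theorem 3** (Main Result). *Consider finite programs over $\mathfrak L$ with all theory atoms external.*

1. *For $k\le1$, it is decidable whether a program is $k$-reducible.*
2. *For each $k\ge2$, $\mathrm{H10}(\mathbb Q)$ many-one reduces to $k$-reducibility of programs with at most $k+1$ rules.*

*Given the undecidability of $\mathrm{H10}(\mathbb Q)$, $k$-reducibility is therefore decidable iff $k\le1$.*

*Proof.* The first item is Theorem 1. For the second, add $k-2$ regular facts to the program of Theorem 2. Lemma 2 applies because $0\notin F(P_\Sigma)$. ∎

**Corollary 1.** *Given the undecidability of $\mathrm{H10}(\mathbb Q)$, the following hold already for three-rule programs $P$.*

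1. *For no $\rho<3/2$ can an algorithm always find a strongly equivalent program with at most $\rho$ times the least possible number of rules.*
2. *No total computable function of $P$ bounds the bit size of a smallest strongly equivalent program with at most two rules, when one exists.*

*Proof.* An algorithm as in the first item returns at most two rules iff $P$ is $2$-reducible. A bound as in the second leaves finitely many candidates, and strong equivalence can be decided for each. ∎

## 6 Complexity

For the programs of Theorem 2, the appeal to $\mathrm{H10}(\mathbb Q)$ cannot be avoided. The next two theorems are proved in the appendix.

**Theorem 4.** *For programs containing only homogeneous theory atoms, $k$-reducibility many-one reduces to $\mathrm{H10}(\mathbb Q)$. For $k=2$, the two problems are thus many-one equivalent.*

When we count atom occurrences instead of rules, the classical theorem on integer solutions suffices, and disequalities play no role.

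**Theorem 5.** *There are a constant $m$ and a computable sequence of programs $P_1,P_2,\dots$, differing only in their coefficients, for which it is undecidable whether $P_d$ is strongly equivalent to a program of length at most $m$. Every rule of $P_d$ is an integrity constraint with at most one theory atom, an inequality. The result also holds if the shorter program may use only inequalities as theory atoms.*

Both lower bounds depend on the freedom to choose coefficients. Call an inequality a *difference atom* if its left-hand side is $x-y$ or $x$, as in `clingo[DL]`.

**Proposition 2.** *If the theory atoms of both programs are restricted to difference atoms, $k$-reducibility is decidable for all $k$.*

*Proof.* The substitution in Lemma 1 preserves the restriction. The cell of a rule can be described by at most one upper bound on each of the forms $x-y$, $x$ and $-x$. Apart from these integer bounds, there are finitely many candidate programs. For each candidate, (1) expresses the existence of suitable bounds as a sentence of Presburger arithmetic. ∎

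## 7 Conclusion

The characterization by Cabalar et al. (2025) makes every simplification of a finite program with external linear atoms checkable. We have shown that it also supports a complete search for a one-rule replacement, whereas a complete search for a two-rule replacement would decide $\mathrm{H10}(\mathbb Q)$. Our results do not cover founded theory atoms or hidden auxiliary variables. We also leave open the threshold for the number of rules when disequalities are excluded, and whether that number can be approximated within some constant factor.

## Appendix: Proofs

### Proof of Theorem 4

Let $S\subseteq\mathbb Q^n$ be the union of the conic cells of the rules. By Lemmas 2 and 3, we must decide whether $S$ is a union of $k$ conic cells. The signs of the forms in the program partition $\mathbb Q^n\setminus S$ into a computable number $q$ of convex sets.

We first bound the number of atoms needed. Write a conic cell $B\subseteq S$ as a cone $\Pi$, given by nonstrict inequalities, minus the zeros of finitely many forms. Let $X$ be one of the $q$ sets. The convex set $\Pi\cap X$ is covered by these zeros, so it is empty or a single one of the forms, $f$, vanishes on it.

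In the first case, Helly's theorem shows that $n+1$ inequalities of $\Pi$ exclude $X$. In the second, $n+1$ of them exclude $X\cap\{f>0\}$, another $n+1$ exclude $X\cap\{f<0\}$, and $f\ne0$ excludes the rest. Hence at most $q(2n+3)$ atoms define a conic cell between $B$ and $S$.

There are thus finitely many shapes of covers, with unknown rational coefficients. For fixed rational coefficients, equality of the cover with $S$ is a sentence of linear arithmetic. It holds over $\mathbb Q$ iff it holds over $\mathbb R$. Tarski's quantifier elimination turns it into a Boolean combination of polynomial inequalities in the coefficients. Such a condition can be rewritten as one equation in further rational unknowns, using sums of four squares for nonnegativity and reciprocals for nonvanishing. The converse reduction for $k=2$ is Theorem 2. ∎

### Proof of Theorem 5

Every computably enumerable set of positive integers is Diophantine over the positive integers (Matiyasevich 1993). Apply the decomposition in the second paragraph of the proof of Lemma 6 to a representation of an undecidable such set. We obtain elementary systems $\Sigma_d$ that differ only in one constant $d$ and whose solvability in positive integers is undecidable.

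The construction uses marked points that each require their own rule, like the marked corners of Abrahamsen (2021) and the hiding sets of Kaibel and Weltge (2015). Integrality is enforced by split disjunctions (Cook et al. 1990).

**Slots and tests.** The integer variables are $w$ and, for each unknown $j$, two variables $y_j,z_j$. There are two *slots* $j^+,j^-$ for each unknown and one for each equation. Each slot has a list of affine forms $\ell_1,\ell_2,\dots$:

| slot | forms | intended weights |
|---|---|---|
| $j^+$ | $3y_j+w,\ \ 3z_j$ | $1,t_j$ |
| $j^-$ | $-3y_j-3+w,\ \ -3z_j$ | $1,t_j$ |
| $t_1=d'$ | $-(y_1+d'z_1)$ | $1$ |
| $t_1+t_2=t_3$ | $-(y_1+y_2+y_3),\ -(z_1+z_3),\ -(z_2+z_3)$ | $1,t_1,t_2$ |
| $t_1t_2=t_3$ | $-(y_1+y_3),\ -(z_1+y_2),\ -(z_2+z_3)$ | $1,t_1,t_3$ |

The forms of a slot $s$ have independent linear parts and a common integer zero $x_s$. Let $N_s$ be the set of integer points at which they are all nonpositive and not all zero.

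The *tests* are the pairs $\{j^+,j^-\}$ and the pairs $\{j^+,i\}$ such that $j$ occurs in equation $i$. The *plane* $\Pi_j$ of such a test consists of the integer points at which all variables other than $y_j,z_j$ vanish.

Use each slot and each test as a regular atom. Let $T_s$ consist of $s$ and the tests containing $s$. Call a subset of $T_s$ *private to $s$* unless it is empty or consists of a single test. Two slots share at most one test, so such a set is contained in no other $T_{s'}$.

**The programs.** We introduce one *fixed rule* for each of the following pairs $(L,\theta)$:

- $L$ is private to $s$, and $\theta$ is $\ell\ge1$ for a form $\ell$ of $s$;
- $L=\{\tau\}$ for a test $\tau$ with plane $\Pi_j$, and $\theta$ is $x\ge1$ or $x\le-1$ for a variable $x\notin\{y_j,z_j\}$;
- $L=\emptyset$, and $\theta$ is $w\ge1$ or $w\le0$.

Each pair gets a new regular atom $\kappa$. Its rule is the integrity constraint whose body consists of $\theta$, the atoms of $L$, and the negations of all regular atoms outside $L\cup\{\kappa\}$.

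Given positive integer weights $\lambda$ for every slot, the *flexible rule* of $s$ is the integrity constraint whose body consists of $\sum_r\lambda_r\ell_r\ge0$ and the negations of all regular atoms outside $T_s$. Let $Q(\lambda)$ consist of the fixed and flexible rules. Its length $m$ depends on neither $\lambda$ nor $d$.

Obtain $P_d$ by taking all weights equal to $1$ and adding, for each test $\tau$, the propositional constraint that forbids exactly the set $\{\tau\}$.

Whether $(H,T,v)$ violates an integrity constraint depends only on $(T,v)$. The assignments that $P_d$ forbids at $T$ are as follows:

| $T$ | forbidden assignments |
|---|---|
| $\emptyset$, or $\{\tau\}$ for a test $\tau$ | all |
| private to $s$ | those outside $N_s$ |
| $L\cup\{\kappa\}$, for a fixed rule $(L,\theta)$ with atom $\kappa$ | those satisfying $\theta$ |
| any other set | none |

The same table holds for every $Q(\lambda)$, except possibly for assignments in the plane of $\tau$ when $T=\{\tau\}$.

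**From solutions to short programs.** Take the intended weights for a positive integer solution $t$. On $\Pi_j$, the flexible rules of $j^+$, of $j^-$ and of an equation containing $j$ forbid, respectively,
$$y_j+t_jz_j\ge0,\qquad y_j+t_jz_j\le-1,\qquad y_j+t_jz_j\le0.$$
So the two rules of each test cover its plane. Hence $Q(\lambda)$, which uses only inequalities, is strongly equivalent to $P_d$.

**From short programs to solutions.** Let $Q$ have length at most $m$ and be strongly equivalent to $P_d$. By Lemma 1, assume that it has the same vocabulary. For a rule $r$, the sets $T$ such that $(T,T)$ violates $\mathit{reg}(r)$ form a subcube, which we call its *box*.

For each fixed rule $(L,\theta)$ with atom $\kappa$, choose $r_\kappa\in Q$ that forbids some assignment at $L\cup\{\kappa\}$. Changing any atom other than $\kappa$ gives a set at which nothing is forbidden. So the box of $r_\kappa$ lies in $\{L,L\cup\{\kappa\}\}$. Moreover, every point of $\mathit{cell}(r_\kappa)$ satisfies $\theta$.

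For each slot $s$, choose $r_s\in Q$ that forbids $x_s$ at $T_s$. Adding any atom to $T_s$ gives a set at which $x_s$ is not forbidden. So the box of $r_s$ consists of subsets of $T_s$. Its cell $\Theta_s$ contains $x_s$ and misses $N_s$.

These bounds on the boxes show that the chosen rules are distinct. They also show that each has at least as many regular atom occurrences as its counterpart in $Q(\lambda)$. Each contains a theory atom, since its cell is not the whole space. This uses up the length $m$. The empty rule cannot occur, because $P_d$ has models. Hence $Q$ consists of the chosen rules, each with exactly one theory atom.

For a test $\tau=\{s,s'\}$, everything is forbidden at $\{\tau\}$. The rules $r_\kappa$ that apply there miss its plane $\Pi_j$. Therefore
$$\Pi_j\subseteq\Theta_s\cup\Theta_{s'}.\tag{4}$$

Both $N_s$ and $N_{s'}$ contain the lattice points of an open quadrant of $\Pi_j$. If $\Theta_s$ were defined by an equality or disequality, it would thus meet $\Pi_j$ in at most a line. Then $\Theta_{s'}$ could not miss a quadrant, by (4). Every slot occurs in a test, so each $\Theta_s$ is given by an inequality $f_s\ge0$.

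Put $\beta=f_s(x_s)\ge0$. Since $f_s$ is negative on $N_s$, its linear part vanishes on the common kernel of the linear parts of the $\ell_r$. Hence
$$f_s=\beta+\textstyle\sum_r\lambda_r\ell_r.$$
Evaluating at points of $N_s$ where only one form is nonzero shows that all $\lambda_r$ are positive. For $s=j^\pm$, lowering the value of $w$ in $x_s$ by one gives a point of $N_s$, and so $\beta<\lambda_1$.

Let $t_j$ and $t_j'$ be the ratios $\lambda_2/\lambda_1$ for $j^+$ and $j^-$. On $\Pi_j$, the points of $\Theta_{j^+}$ satisfy $y_j+t_jz_j>-1/3$, and those of $\Theta_{j^-}$ satisfy $y_j+t_j'z_j<-2/3$. Two half-planes that cover $\mathbb Z^2$ have opposite normal directions, so (4) gives $t_j=t_j'$. It also shows that $\mathbb Z+t_j\mathbb Z$ misses $[-2/3,-1/3]$. This fails whenever the reduced denominator of $t_j$ is at least $2$. Hence $t_j$ is a positive integer.

Finally, (4) for the test $\{j^+,i\}$ shows that $t_j$ is the ratio of the coefficients of $z_j$ and $y_j$ in $f_i$. For the three shapes of equations, these ratios are
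$$d',\qquad\Big(\frac{\lambda_2}{\lambda_1},\frac{\lambda_3}{\lambda_1},\frac{\lambda_2+\lambda_3}{\lambda_1}\Big),\qquad\Big(\frac{\lambda_2}{\lambda_1},\frac{\lambda_3}{\lambda_2},\frac{\lambda_3}{\lambda_1}\Big).$$
In each case they satisfy the equation, so $t$ solves $\Sigma_d$. ∎
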